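\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,natbib,enumitem,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corollary}{Corollary}[thm]
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of Asymptotic Normality\\ for the Smoothed Welfare Maximizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A threshold policy treats the individuals whose index lies above a cutoff. The Smoothed Welfare Maximizer (SWM) of \cite{crippa} learns the cutoff from an experiment, and the main theorem of that paper gives its limiting distribution. This paper gives a short proof of the theorem, covering both bandwidth regimes and the whole class of kernels. One application of the Cauchy--Schwarz inequality turns a pointwise variance bound into a linear expansion of the first-order condition. The proof needs no covering argument, exponential inequality, preliminary rate, or convergence of the sample Hessian. I also state two regularity conditions that the original proof uses tacitly, and show that the theorem fails if either is dropped.
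\end{abstract}

\section{Introduction}

Eligibility for a program often depends on a single number, such as past earnings or a test score, and someone has to decide where the cutoff goes. With experimental data, a natural choice is the cutoff with the highest estimated welfare. \cite{crippa} shows that the regret of this Empirical Welfare Maximizer (EWM) is of order $n^{-2/3}$, and that smoothing the estimated welfare reduces the order to $n^{-4/5}$ or less. The improvement rests on Theorem 4 of that paper, which establishes the asymptotic normality of the Smoothed Welfare Maximizer (SWM). That theorem is the subject of this paper. I do not revisit the results on the EWM.

The difficult step is to linearize the first-order condition at a point that depends on the data. The original proof does so in three stages, its Lemmas 3 to 5. It proves a uniform law for the score by a covering argument and Hoeffding's inequality. It deduces that the estimation error is smaller than the bandwidth. It then shows that the sample Hessian converges at that scale.

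My contribution is to remove these stages. Lemma \ref{lem:noise} below controls the random part of the score at all distances from the optimum at once, and its proof consists of two displays. The linear expansion then follows directly from consistency. The rest is the usual mean and variance calculation for a kernel estimator. The argument is self-contained, consistency included, and the only limit theorem it cites is that of Lindeberg and Feller. Unlike Hoeffding's inequality, it does not require bounded outcomes.

\subsection{Related Literature}

The SWM and its original analysis are modeled on the smoothed maximum score estimator of \cite{horowitz}. \cite{mukherjee} follow a similar plan for change plane models: they obtain a rate from empirical process bounds and then study the Hessian. The closest earlier simplification is due to \cite{wuwang}, who prove asymptotic normality of a smoothed linear treatment rule with an undersmoothing bandwidth. They shorten Horowitz's argument by appealing to uniform results for VC classes indexed by a bandwidth. These papers allow for a vector parameter. I use the fact that a threshold is a scalar to dispense with empirical process theory.

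Closest in spirit is the analysis of the kernel mode estimator by \cite{parzen}, which also works with second moments. Parzen obtains uniform convergence of the Hessian by Fourier inversion. Here that method would require the second derivative of the smoothing function to have an integrable Fourier transform, which the theorem does not assume.

Several ingredients of my proof are classical. Dividing a remainder by the distance to the truth plus a small offset, so that no preliminary rate is needed, is an idea of \cite{huber}; see also \cite{pollard}. Bounding an increment by an integral of the squared derivative is the elementary step behind the one-dimensional Sobolev and Hardy inequalities. Lemmas \ref{lem:mean} and \ref{lem:clt} are kernel calculations of the kind found in \cite{parzen}, \cite{horowitz} and \cite{crippa}. What I add is the observation that, with a suitable weight, the elementary step yields a bound of Huber's type under exactly the bandwidth condition of the theorem.

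Section \ref{sec:overview} describes the problem and the idea of the proof, Section \ref{sec:formal} states the assumptions and results, and Section \ref{sec:conclusion} comments on the scope of the method. Appendix \ref{app:proofs} contains the proofs. Appendix \ref{app:ass}, which the proofs do not use, examines the assumptions.

\section{Overview of the Problem}\label{sec:overview}

Each individual has potential outcomes $Y_0,Y_1$ and a scalar index $X$ with density $f$. Treating those with $X>t$ yields welfare $W(t)=\E[Y_1\ind\{X>t\}+Y_0\ind\{X\le t\}]$. Let $t^*$ maximize $W$ over a parameter space $\mathcal T$, and put $\tau(x)=\E[Y_1-Y_0\mid X=x]$ and $g=f\tau$. The regret of threshold $t$ is
\begin{equation}\label{eq:regret}
\mathcal R(t)=W(t^*)-W(t)=\int_{t^*}^t g(x)\,dx .
\end{equation}

The data are $n$ i.i.d.\ copies of $(Y,D,X)$, where $Y$ is the observed outcome and $D$ is a binary treatment with known propensity score $p(x)$. Given a smooth approximation $k$ to the indicator of the positive half-line and a bandwidth $\sigma_n$, the SWM policy $\hat t_n$ is any measurable maximizer over $\mathcal T$ of
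\[
\hat S_n(t)=\frac1n\sum_{i=1}^n\Gamma_i\,k\Big(\frac{X_i-t}{\sigma_n}\Big),
\qquad
\Gamma_i=\frac{D_iY_i}{p(X_i)}-\frac{(1-D_i)Y_i}{1-p(X_i)} .
\]
An interior maximizer is a zero of
\[
\hat g_n(t)=-\hat S_n'(t)=\frac1{n\sigma_n}\sum_{i=1}^n\Gamma_i\,k'\Big(\frac{X_i-t}{\sigma_n}\Big),
\]
which is a kernel estimator of $g$. Split it into its mean $m_n=\E\hat g_n$ and its noise $\xi_n=\hat g_n-m_n$. With $H=g'(t^*)$, the goal is the expansion
\begin{equation}\label{eq:linear}
(H+o_p(1))\,(\hat t_n-t^*)=-\hat g_n(t^*)+o_p(1/n),
\end{equation}
which reduces the problem to a sample average at a fixed point.

The obstacle is the increment $\xi_n(\hat t_n)-\xi_n(t^*)$. The mean value theorem expresses it through $\xi_n'$ at a random point, where a pointwise variance bound says nothing. I bound it instead by a weighted integral of $\xi_n'(u)^2$ over a fixed interval. The expectation of such an integral involves only pointwise variances. The weight $1/(|u-t^*|+1/n)$ makes the bound proportional to $|\hat t_n-t^*|+1/n$, so that the increment is absorbed by the error terms in \eqref{eq:linear}. The price is the integral of the weight, which is of order $\log n$.

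\section{Formal Results}\label{sec:formal}

\begin{ass}[Identification]\label{ass:id}
$Y=DY_1+(1-D)Y_0$, and $D$ is independent of $(Y_0,Y_1)$ given $X$. For some $\eta>0$, $p(x)=\E[D\mid X=x]$ lies in $(\eta,1-\eta)$. The vector $(Y_0,Y_1,X)$ has a density $\varphi$.
\end{ass}

This is Assumption 1 of \cite{crippa}. It implies $\E[\Gamma\mid X]=\tau(X)$.

\subsection{Consistency of $\hat t_n$}

\begin{ass}[Consistency]\label{ass:cons}\leavevmode
\begin{enumerate}[label=\theass.\arabic*]
\item {\normalfont(Maximizer)} $\mathcal T\subset\R$ is compact, and $W$ has a unique maximizer $t^*$ on $\mathcal T$, which is an interior point.
\item\label{ass:sq} {\normalfont(Square integrability)} $\E Y_0^2$ and $\E Y_1^2$ are finite.
\end{enumerate}
\end{ass}

Assumption \ref{ass:sq} is equivalent to $\E\Gamma^2<\infty$. This is the meaning given to square integrability in the proof of Theorem 1 of \cite{crippa}.

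\begin{ass}[Bandwidth and kernel]\label{ass:bk}\leavevmode
\begin{enumerate}[label=\theass.\arabic*]
\item\label{ass:band} {\normalfont(Bandwidth)} $\sigma_n\to0$ and $\log n/(n\sigma_n^4)\to0$.
\item\label{ass:kernel} {\normalfont(Kernel)} $k$ is twice differentiable, $k(-\infty)=0$, $k(\infty)=1$, $k'$ and $k''$ are bounded, and $\int z^2|k''(z)|\,dz<\infty$. For some integer $h\ge2$, $\int|z^hk'(z)|\,dz<\infty$ and $\int z^jk'(z)\,dz=0$ for $1\le j<h$.
\end{enumerate}
\end{ass}

Assumption \ref{ass:kernel} keeps only part of the original list of kernel conditions.\footnote{That list has two misprints. The vanishing moments are printed with absolute values, which would force $k'=0$, and $\int zk''$ is printed as $1$ instead of $-1$. The original proofs use the corrected forms.}

\begin{thm}\label{thm:cons}
Under Assumptions \ref{ass:id}--\ref{ass:bk}, $\hat t_n\to^p t^*$.
\end{thm}

\subsection{Asymptotic Distribution for $\hat t_n$}

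\begin{ass}[Smoothness and non-flat $\tau$]\label{ass:smooth}
The function $g=-W'$ is $h$ times continuously differentiable near $t^*$, $f(t^*)>0$, and $\tau'(t^*)$ exists and is nonzero.
\end{ass}

This restates Assumptions 2.3 (with $s=h+1$) and 3.1 of \cite{crippa}. Optimality gives $g(t^*)=0$, and hence $\tau(t^*)=0$. The density $f=g/\tau$ then has a limit at $t^*$, and $f(t^*)$ denotes that limit. Thus $H=g'(t^*)=f(t^*)\tau'(t^*)$ is nonzero, and it is positive because $t^*$ is a maximum.

To state the last assumption, define
\[
v_M(x)=f(x)\,\E[\Gamma^2\ind\{|\Gamma|>M\}\mid X=x],\qquad v=v_0 .
\]

\begin{ass}[Tacit regularity conditions]\label{ass:tacit}\leavevmode
\begin{enumerate}[label=\theass.\arabic*]
\item\label{ass:bdd} {\normalfont(First moment)} $g$ is bounded.
\item\label{ass:ui} {\normalfont(Second moment)} $v$ is continuous at $t^*$, and $\lim_{M\to\infty}\limsup_{x\to t^*}v_M(x)=0$.
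\end{enumerate}
\end{ass}

These conditions are not displayed in \cite{crippa}, but the proof there relies on them. The tail estimate in its Lemma 3 treats both $\tau$ and $f$ as bounded, which implies \ref{ass:bdd}. Its Lemma 1 treats $p(x)$, $\varphi(y,x)$ and $\int y_j^2\varphi(y,x)\,dy$ as continuous at $x=t^*$, where $y=(y_0,y_1)$. This implies \ref{ass:ui}.\footnote{Continuity of $v$ is immediate. By Scheff\'e's lemma, $|y|^2\varphi(y,x)\to|y|^2\varphi(y,t^*)$ in $L^1(dy)$. The second requirement then follows from $v_M(x)\le\eta^{-2}\int_{|y|>\eta M}|y|^2\varphi(y,x)\,dy$.} Appendix \ref{app:ass} shows that the theorem is false if either condition is omitted.

The limit involves the constants $\alpha_1=\int z^hk'(z)\,dz$, $\alpha_2=\int k'(z)^2\,dz$, and
\[
A=-\frac{\alpha_1}{h!}\,g^{(h)}(t^*),\qquad
K=v(t^*)=f(t^*)\left(\frac{\E[Y_1^2\mid X=t^*]}{p(t^*)}+\frac{\E[Y_0^2\mid X=t^*]}{1-p(t^*)}\right).
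\]
They agree with those of \cite{crippa}, where $g^{(h)}(t^*)$ is written as $\int(y_1-y_0)\,\partial_x^h\varphi(y,t^*)\,dy$.

\begin{thm}[Theorem 4 of \citealp{crippa}]\label{thm:main}
Let Assumptions \ref{ass:id}--\ref{ass:tacit} hold.
\begin{enumerate}
\item If $n\sigma_n^{2h+1}\to\infty$, then $\sigma_n^{-h}(\hat t_n-t^*)\to^p H^{-1}A$.
\item If $n\sigma_n^{2h+1}\to\lambda<\infty$, then
\[
(n\sigma_n)^{1/2}(\hat t_n-t^*)\to^d\mathcal N\big(\lambda^{1/2}H^{-1}A,\;H^{-2}\alpha_2K\big).
\]
\end{enumerate}
\end{thm}

As in \cite{crippa}, a quadratic approximation to \eqref{eq:regret} transfers the result to the regret.

\begin{corollary}\label{cor:regret}
In the second case of Theorem \ref{thm:main}, $n\sigma_n\mathcal R(\hat t_n)\to^d Z^2/(2H)$, where $Z\sim\mathcal N(\lambda^{1/2}A,\alpha_2K)$.
\end{corollary}

With $\sigma_n$ proportional to $n^{-1/(2h+1)}$, the regret is therefore $O_p(n^{-2h/(2h+1)})$.

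\section{Conclusion}\label{sec:conclusion}

The limit theory of the SWM policy follows from pointwise first and second moments of a kernel estimator and its derivative. Lemma \ref{lem:noise} uses independence only through a variance bound, so it applies to other sampling schemes for which that bound holds. It does depend on the parameter being scalar, since in two or more dimensions a square-integrable gradient does not control the values of a function. I leave open whether linear index policies admit an equally short argument under the same kernel conditions.

\appendix

\section{Proofs}\label{app:proofs}

Translate $X$ so that $t^*=0$, fix $L$ with $\mathcal T\subset[-L,L]$, and write $\sigma=\sigma_n$. The letter $C$ denotes constants that do not depend on $n$ or $t$.

By Assumption \ref{ass:kernel}, $k'$ is Lipschitz and both $k'$ and $k''$ are integrable, so $k'(\pm\infty)=0$. Hence $z^2|k'(z)|\le\int_{|u|\ge|z|}u^2|k''(u)|\,du$, and integration by parts gives the last of the following facts:
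\begin{equation}\label{eq:kernel}
z^2|k'(z)|\le C,\qquad \int k'=1,\qquad \int k''=0,\qquad \int zk''(z)\,dz=-1 .
\end{equation}
Since $\E[\Gamma\mid X]=\tau(X)$, a change of variables gives $m_n(t)=\int k'(z)g(t+\sigma z)\,dz$. Since $k''$ is bounded, $\hat g_n$ and $m_n$ are Lipschitz and differentiable, with $m_n'=\E\hat g_n'$. Both $\xi_n(t)$ and $\xi_n'(t)$ are thus centered i.i.d.\ averages. Boundedness of $k'$ and $k''$ and $\E\Gamma^2<\infty$ yield, for every $t$,
\begin{equation}\label{eq:var}
\E\,\xi_n(t)^2\le\frac{C}{n\sigma^2},\qquad \E\,\xi_n'(t)^2\le\frac{C}{n\sigma^4}.
\end{equation}

\subsection*{Theorem \ref{thm:cons}}

\begin{proof}
By definition of $\hat t_n$, $\int_0^{\hat t_n}\hat g_n=\hat S_n(0)-\hat S_n(\hat t_n)\le0$. So \eqref{eq:regret} gives $0\le\mathcal R(\hat t_n)\le\int_{-L}^L|\hat g_n-g|$, and
\[
\E\,\mathcal R(\hat t_n)\le\int_{-L}^L\E|\xi_n(t)|\,dt+\int|k'(z)|\,\|g(\cdot+\sigma z)-g\|_{L^1}\,dz .
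\]
The first term tends to zero by \eqref{eq:var}. The second does so by dominated convergence, because $g\in L^1$ and translation is continuous in $L^1$. The function $\mathcal R$ is continuous on the compact set $\mathcal T$ and positive except at $0$, so $\hat t_n\to^p0$.
\end{proof}

\subsection*{Lemmas}

\begin{lem}\label{lem:noise}
Under Assumptions \ref{ass:id}--\ref{ass:bk},
\[
\sup_{|t|\le L}\frac{|\xi_n(t)-\xi_n(0)|}{|t|+1/n}\to^p0 .
\]
\end{lem}

\begin{proof}
Let $Q_n=\int_{-L}^L\xi_n'(u)^2\,(|u|+1/n)^{-1}\,du$. For all $|t|\le L$, the Cauchy--Schwarz inequality gives
\[
|\xi_n(t)-\xi_n(0)|^2=\Big|\int_0^t\xi_n'(u)\,du\Big|^2\le Q_n\int_0^{|t|}(u+1/n)\,du\le Q_n\,(|t|+1/n)^2 .
\]
By Tonelli's theorem, \eqref{eq:var} and Assumption \ref{ass:band},
\[
\E Q_n\le\frac{C}{n\sigma^4}\int_{-L}^L\frac{du}{|u|+1/n}=\frac{2C\log(1+nL)}{n\sigma^4}\to0 .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:mean}
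Under Assumptions \ref{ass:id}--\ref{ass:smooth} and \ref{ass:bdd},
\begin{enumerate}[label=(\alph*)]
\item $\sigma^{-h}m_n(0)\to-A$;
\item $\sup_{|t|\le\delta_n}|m_n'(t)-H|\to0$ for every positive sequence $\delta_n\to0$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Recall that $g(0)=0$, and write $g(x)=\sum_{j=1}^{h-1}g^{(j)}(0)x^j/j!+x^hq(x)$. By Taylor's theorem, $q(x)\to g^{(h)}(0)/h!$ as $x\to0$. Since $g$ is bounded, $q$ is bounded on all of $\R\setminus\{0\}$. The polynomial integrates to zero against $k'$, so dominated convergence gives
\[
\sigma^{-h}m_n(0)=\int z^hk'(z)\,q(\sigma z)\,dz\to-A .
\]

(b) It suffices to show that $m_n'(t_n)\to H$ for every nonrandom sequence $t_n\to0$. Because $\int k''=0$,
\[
m_n'(t_n)=-\frac1\sigma\int k''(z)g(t_n+\sigma z)\,dz=-\int zk''(z)\,\frac{g(t_n+\sigma z)-g(t_n)}{\sigma z}\,dz .
\]
Choose $\delta>0$ such that $g$ is continuously differentiable on $[-2\delta,2\delta]$. For each $z\ne0$, the difference quotient tends to $H$ by the mean value theorem. Once $|t_n|\le\delta$, it is bounded by $\max_{[-2\delta,2\delta]}|g'|$ if $|\sigma z|\le\delta$, and by $2\sup|g|/\delta$ otherwise. Dominated convergence and \eqref{eq:kernel} give the limit $H$.
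\end{proof}

The next lemma uses the Lindeberg--Feller theorem in the following form \citep[Proposition 2.27]{vdv}. Let $U_{n1},\dots,U_{nn}$ be i.i.d.\ copies of a square-integrable $U_n$. If $\operatorname{Var}U_n\to V$ and $\E[U_n^2\ind\{|U_n|>\varepsilon\sqrt n\}]\to0$ for every $\varepsilon>0$, then $n^{-1/2}\sum_i(U_{ni}-\E U_n)\to^d\mathcal N(0,V)$.

\begin{lem}\label{lem:clt}
Under Assumptions \ref{ass:id}--\ref{ass:tacit}, $(n\sigma)^{1/2}\xi_n(0)\to^d\mathcal N(0,\alpha_2K)$.
\end{lem}

\begin{proof}
The left side is the normalized sum above with $U_n=\sigma^{-1/2}\,\Gamma\,k'(X/\sigma)$. For $M\ge0$,
\[
\E[U_n^2\ind\{|\Gamma|>M\}]=\int\sigma^{-1}k'(x/\sigma)^2\,v_M(x)\,dx .
\]
For any $\delta>0$, the integral of $\sigma^{-1}k'(x/\sigma)^2$ over $[-\delta,\delta]$ tends to $\alpha_2$. Outside that interval the same function is at most $C\sigma^3\delta^{-4}$ by \eqref{eq:kernel}, and $v_M$ is integrable. Letting $n\to\infty$ and then $\delta\to0$ gives
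\begin{equation}\label{eq:second}
\E U_n^2\to\alpha_2K,\qquad
\limsup_{n\to\infty}\E[U_n^2\ind\{|\Gamma|>M\}]\le\alpha_2\limsup_{x\to0}v_M(x).
\end{equation}
Lemma \ref{lem:mean}(a) gives $\E U_n=\sigma^{1/2}m_n(0)\to0$, so $\operatorname{Var}U_n\to\alpha_2K$. Finally, $|U_n|>\varepsilon\sqrt n$ implies $|\Gamma|>\varepsilon(n\sigma)^{1/2}/\sup|k'|$, and this bound eventually exceeds any fixed $M$. The Lindeberg condition follows from \eqref{eq:second} and Assumption \ref{ass:ui} on letting $M\to\infty$.
\end{proof}

\subsection*{Theorem \ref{thm:main}}

\begin{proof}
By Theorem \ref{thm:cons}, there is a sequence $\delta_n\to0$ with $\Pr(|\hat t_n|\le\delta_n)\to1$. In particular, with probability tending to one, $\hat t_n$ is interior to $\mathcal T$ and $\hat g_n(\hat t_n)=0$. On that event,
\begin{align*}
-\hat g_n(0)&=\big[m_n(\hat t_n)-m_n(0)\big]+\big[\xi_n(\hat t_n)-\xi_n(0)\big]\\
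&=(H+o_p(1))\,\hat t_n+o_p(1)\,(|\hat t_n|+1/n).
\end{align*}
The first bracket is handled by the mean value theorem and Lemma \ref{lem:mean}(b), and the second by Lemma \ref{lem:noise}. A term $o_p(1)|\hat t_n|$ is also of the form $o_p(1)\hat t_n$, so this proves \eqref{eq:linear}.

Now substitute $\hat g_n(0)=m_n(0)+\xi_n(0)$ and note that $1/n=o((n\sigma)^{-1/2})$. Lemmas \ref{lem:mean}(a) and \ref{lem:clt} give
\begin{equation}\label{eq:final}
(H+o_p(1))\,\hat t_n=(A+o_p(1))\,\sigma^h+(n\sigma)^{-1/2}N_n,\qquad N_n\to^d\mathcal N(0,\alpha_2K).
\end{equation}
The ratio of $\sigma^h$ to $(n\sigma)^{-1/2}$ is $(n\sigma^{2h+1})^{1/2}$. Multiply \eqref{eq:final} by $\sigma^{-h}$ in the first case and by $(n\sigma)^{1/2}$ in the second. Since $H\neq0$, Slutsky's theorem gives both conclusions.
\end{proof}

\subsection*{Corollary \ref{cor:regret}}

\begin{proof}
By \eqref{eq:regret}, $\mathcal R(t)=(H/2+o(1))\,t^2$ as $t\to0$. Apply Theorem \ref{thm:main} and the continuous mapping theorem.
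\end{proof}

\section{The Role of the Assumptions}\label{app:ass}

I keep the conventions of Appendix \ref{app:proofs}.

\subsection{Neither Tacit Condition Can Be Omitted}

Both examples modify the same baseline model. Let $X$ be uniform on $[-2,2]$, $Y_0=\epsilon_0$ and $Y_1=X+\epsilon_1$, where $\epsilon_0,\epsilon_1$ are standard normal and independent of each other and of $X$. Take $p=1/2$, $\mathcal T=[-1,1]$, $h=2$ and $\sigma=n^{-1/5}$. Let $k'=b$, a smooth even probability density supported on $[-1,1]$. Then $t^*=0$, $A=0$ and $K=1$. The modified models satisfy all the displayed hypotheses of Theorem 4 of \cite{crippa}, with the two kernel misprints corrected.

\paragraph{Assumption \ref{ass:ui}.}
Add to $Y_1$ a term $J$ that, given $X=x$, is symmetric and independent of the other variables. For $x\neq0$, let $|J|=e^{1/|x|}$ with probability $e^{-2/|x|}$ and $J=0$ otherwise. For $x=0$, let $|J|=1$. Then $\E[J^2\mid X]=1$, so $v$ is still continuous but $K=3/2$. The function $g$ is unchanged.

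The probability that $J_i\ne0$ for some $i$ with $|X_i|\le\sigma$ is at most $ne^{-2/\sigma}\to0$. Hence $\hat g_n(0)$ equals its baseline value with probability tending to one. Expansion \eqref{eq:linear} was proved without Assumption \ref{ass:ui}, so the limiting variance remains $H^{-2}\alpha_2$, which differs from $H^{-2}\alpha_2K$.

\paragraph{Assumption \ref{ass:bdd}.}
In the baseline model, replace the density and the kernel by
\[
f(x)=c\,\ind\{|x|\le2\}+c\,\frac{\ind\{0<|x-1|\le1/2\}}{|x-1|^{1/2}},\qquad
k'(z)=c'\sum_{j\ge1}2^{-9j/4}\,b(|z|-2^j),
\]
where $c$ and $c'$ are normalizing constants. The kernel is admissible because $k'$ is smooth and even and $\sum_j4^j2^{-9j/4}<\infty$. Consider $n=2^{5j}$ with $j\ge2$, so that $\sigma=2^{-j}$, and let $|t|\le\sigma$.

The first part of $g(x)=xf(x)$ differs from $cx$ by at most $cx^2$, so it contributes $O(|t|+\sigma^2)$ to $m_n(t)$. The second part is nonnegative. At $x=t+\sigma z$, for almost every $z$ with $|z-2^j|\le1$, it is at least a constant times $\sigma^{-1/2}$. These $z$ carry $k'$-mass $c'\sigma^{9/4}$. Therefore, for some $c_1>0$,
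\[
m_n(t)\ge c_1\sigma^{7/4}-C(|t|+\sigma^2).
\]
If the conclusion of Theorem \ref{thm:main} held, then $\hat t_n=O_p(\sigma^2)$. Lemma \ref{lem:noise} and \eqref{eq:second}, neither of which uses Assumption \ref{ass:bdd}, would give $\xi_n(\hat t_n)=O_p(\sigma^2)$. Along the subsequence, $\hat g_n(\hat t_n)$ would then be positive with probability tending to one, contradicting the first-order condition.

\subsection{Two Relaxations}

\paragraph{Kernels with light tails.}
Assumption \ref{ass:bdd} is unnecessary if $|z|^{h+1}k'(z)\to0$ as $|z|\to\infty$, as for the Gaussian kernel. Choose $\delta$ such that $g$ is bounded on $[-2\delta,2\delta]$. Uniformly in $|t|\le\delta$, the observations with $|X_i|>2\delta$ change $\hat g_n(t)$ by at most
\[
\sigma^{-1}\sup_{|z|>\delta/\sigma}|k'(z)|\cdot\frac1n\sum_{i=1}^n|\Gamma_i|=o_p(\sigma^h).
\]
Theorem \ref{thm:cons} does not use Assumption \ref{ass:bdd}, and the three lemmas apply with $\Gamma\ind\{|X|\le2\delta\}$ in place of $\Gamma$. So \eqref{eq:final} still holds.

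\paragraph{Smaller bandwidths.}
If $v$ is bounded, a change of variables improves the second bound in \eqref{eq:var} to $(n\sigma^3)^{-1}\sup v\int(k'')^2$. Outside Lemma \ref{lem:noise}, the proofs need only $\sigma\to0$ and $n\sigma^2\to\infty$. Theorem \ref{thm:main} then holds with $\log n/(n\sigma_n^3)\to0$ in place of $\log n/(n\sigma_n^4)\to0$.

\end{document}
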